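# The Optimal Trade-off Between Accuracy and the Number of Independence Tests in Causal Structure Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact recovery of a causal DAG with $p$ variables and in-degree at most $d$ takes about $p^2+p2^d$ conditional independence (CI) tests. The known lower bounds hide a single edge, so they leave open whether an almost correct graph can be found far more cheaply. We show that it cannot, and we determine the best attainable accuracy. Let $\Pi$ be the fraction of the entries in the first $d$ rows of Pascal's triangle that are at most $T/p$. For every budget $T$ above a constant times $p^2d^3$, the optimal worst-case F1 score of the learned skeleton is $2\Pi/(1+\Pi)\pm\mathcal O(\log d/d)$. The lower bound comes from an explicit sparse DAG that answers almost every CI test as a complete DAG would. It holds for randomized algorithms that are given all Markov boundaries. A deterministic algorithm that never misses an edge matches it.

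## 1. Introduction

Constraint-based methods reconstruct a causal directed acyclic graph (DAG) from conditional independence (CI) tests, and their cost is usually measured by the number of tests (Spirtes et al., 2000). For $p$ variables and maximum in-degree $d$, the MARVEL algorithm of Mokhtarian et al. (2021) finds the Markov equivalence class with $\mathcal O(p^2+pd^22^d)$ tests. The same paper proves that $\Omega(p^2+pd2^d)$ tests are necessary. Akbari et al. (2021) extended both bounds to latent variables. In terms of the size $s$ of the largest undirected clique of the essential graph, Zhang et al. (2024) and Franquesa Monés et al. (2026) proved lower bounds of $2^{\Omega(s)}$, and the latter gave an algorithm with $p^{\mathcal O(s)}$ tests.

These lower bounds concern exact recovery, and they rest on the difficulty of noticing one missing edge in a clique. In experiments, including those of Mokhtarian et al. (2021), methods are instead scored by the precision, recall and F1 score of the learned skeleton. By these measures the instances behind their exponential bound are easy: joining each variable to its Markov boundary already scores $1-\mathcal O(1/d^2)$. That bound is therefore consistent with a method that always scores $0.99$ after polynomially many tests.

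Learning with fewer tests has been studied from other angles. The closest work is that of Shiragur et al. (2024), who recover a partition of the variables and a DAG on its parts with $\mathcal O(p^5)$ tests. Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023) describe what can be inferred from small conditioning sets. These results do not bound the fraction of wrong edges. The NP-hardness result of Chickering et al. (2004) concerns distributions that need not be faithful to a DAG on the observed variables. To our knowledge, no superpolynomial lower bound on the number of tests was known for approximate recovery under faithfulness.

In this paper we determine how many tests can be saved by giving up exactness. Our contributions are the following.

- We construct a sparse DAG that looks complete to almost every CI test (Proposition 11). For any fixed polynomial budget, it has only linearly many edges.
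- We deduce a lower bound for approximate recovery (Theorem 12). If $d/\log p\to\infty$, polynomially many tests cannot guarantee any positive constant F1 score. Thus the range $d=\mathcal O(\log p)$, in which MARVEL is polynomial, cannot be enlarged even for rough recovery.
- We give a matching algorithm (Section 3), and so obtain the optimal F1 score as an explicit function of the budget (Theorem 14).

When the budget is $p2^{cd}$ and also covers the quadratic term, the optimal precision at full recall tends to
$$\pi(c)=\int_0^1\min\Big\{1,\frac{c}{h(t)}\Big\}^2\,dt,\tag{1}$$
where $h$ is the binary entropy in bits. Table 1 gives some values.

| exponent $c$ | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|
| precision $\pi(c)$ | 0.23 | 0.53 | 0.82 | 1 |
| F1 score | 0.37 | 0.69 | 0.90 | 1 |

*Table 1: Optimal worst-case accuracy with $p2^{cd}$ tests as $d\to\infty$ (rounded).*

Section 2 fixes notation and states the problem. Section 3 presents the algorithm. Section 4 gives its cost, the lower bound and the resulting trade-off. Proofs are collected in Appendix A.

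## 2. Preliminaries and Problem Description

Let $\mathcal G=(V,E)$ be a DAG with $p$ vertices and in-degree at most $d$, where $2\le d<p$. We write $\mathrm{Pa}_x$ for the parents of $x$ and call $\mathrm{Fa}_x=\mathrm{Pa}_x\cup\{x\}$ the *family* of $x$. The set $\mathrm{An}(S)$ consists of $S$ and its ancestors, and $S$ is *ancestral* if $\mathrm{An}(S)=S$. A *causal order* lists parents before children.

For an ancestral set $W$, the *moral graph* $\mathcal M(W)$ joins two vertices whenever both lie in $\mathrm{Fa}_z$ for some $z\in W$. The neighborhoods of $\mathcal M(V)$ are the Markov boundaries. This graph has at most $\frac{d+1}{2}|E|=\mathcal O(pd^2)$ edges.

We use the oracle model of Mokhtarian et al. (2021). The distribution is Markov and faithful to $\mathcal G$, and a test reveals whether $x\perp y\mid S$, that is, whether $S$ d-separates the vertices $x$ and $y$.

Let $\hat E$ be the set of pairs that an algorithm declares adjacent, and regard $E$ as a set of unordered pairs. The *precision* is $|\hat E\cap E|/|\hat E|$, the *recall* is $|\hat E\cap E|/|E|$, and
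$$\mathrm{F1}=\frac{2|\hat E\cap E|}{|\hat E|+|E|},$$
with $\mathrm{F1}=1$ if both sets are empty. We study
$$F^*(p,d,T)=\sup_{\mathcal A}\ \min_{\mathcal G}\ \mathbb E[\mathrm{F1}].$$
The supremum is over randomized adaptive algorithms that make at most $T$ tests. The minimum is over DAGs with $p$ vertices and in-degree at most $d$.

### 2.1 Graphical tools

We rely on two classical results.

**Moralization criterion** (Lauritzen et al., 1990). Disjoint sets $X,Y,S$ satisfy $X\perp Y\mid S$ if and only if $S$ separates $X$ from $Y$ in $\mathcal M(\mathrm{An}(X\cup Y\cup S))$.

Three consequences will be used.

- **(M1)** If $W\supseteq X\cup Y\cup S$ is ancestral and $S$ separates $X$ from $Y$ in a supergraph of $\mathcal M(W)$, then $X\perp Y\mid S$.
- **(M2)** If $W$ is ancestral, then $x,y\in W$ are adjacent in $\mathcal M(W)$ if and only if $x\not\perp y\mid W\setminus\{x,y\}$.
- **(M3)** If $y\notin S$, $\mathrm{Pa}_x\subseteq S$, and all of $S\cup\{y\}$ precedes $x$ in a causal order, then $x\perp y\mid S$.

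**Chordal graphs** (Dirac, 1961; Fulkerson and Gross, 1965). A vertex is *simplicial* if its neighbors form a clique. A graph is chordal if and only if it can be emptied by deleting simplicial vertices one at a time. Induced subgraphs of chordal graphs are chordal. In a chordal graph, every inclusion-minimal set separating two given vertices is a clique. A chordal graph that is not complete has two non-adjacent simplicial vertices.

### 2.2 Small entries of Pascal's triangle

Fix a real number $q\ge1$. Let $\sigma_r$ be the number of $k\in\{0,\dots,r\}$ with $\binom rk\le q$, and define
$$N(d,q)=\sum_{r=0}^{d-1}\sigma_r,\qquad \Pi(d,q)=\frac{N(d,q)}{\binom{d+1}2},\qquad \Phi(d,q)=\frac{2\,\Pi(d,q)}{1+\Pi(d,q)}.$$

**Lemma 1.**

1. *If row $r$ has an entry larger than $q$, then $\sigma_r\ge\sigma_{r+1}\ge\sigma_{r+2}\ge\cdots$.*
2. *$\Pi(d,q)$ is non-increasing in $d$.*
3. *$\Pi(d,1)\le4/d$ and $\Pi(d,2q)\le\Pi(d,q)+4/d$.*
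4. *If $c\in[0,1]$ and $q=2^{(c+o(1))d}$, then $\Pi(d,q)\to\pi(c)$ as $d\to\infty$. The function $\pi$ is an increasing bijection of $[0,1]$.*

Binomial coefficients enter for the following reason. Suppose a vertex has $k$ parents and is followed by $j$ vertices in a causal order. To apply (M3), a conditioning set must contain the former and avoid the latter. Guessing such a set takes about $\binom{j+k}{k}$ attempts.

## 3. Budgeted Splitting Method

Like MARVEL, our method starts from the Markov boundaries and confines its exponential search to sets of at most $d+1$ variables. It cannot certify that a variable is removable, however, and a wrong removal may destroy faithfulness. It therefore commits only to ordering information that it has proved.

The method maintains an ordered partition of $V$ into *blocks* such that every initial union of blocks is ancestral. For a block $C$, let $P$ be the union of the earlier blocks, called its *prefix*, and let $W=P\cup C$. The *working graph* $M$ is $\mathcal M(W)$ with all pairs in $P$ joined. An edge of $M$ is *live* if it has an endpoint in $C$. A *block clique* is a maximal clique of $M$ that meets $C$.

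An *examination* of $C$ consists of the five steps below. Steps 2–5 halt at the first independence they find. For the analysis, we fix a causal order $\prec$ of $W$ that lists $P$ first. The algorithm does not know this order.

### 3.1 Splitting a block

The first assertion of the next lemma, and the idea of refining ancestral sets with it, appear in Shiragur et al. (2024) and Franquesa Monés et al. (2026).

**Lemma 2 (Splitting).** *Suppose $x\perp y\mid S$, and let*
$$D=\{z\notin S\cup\{x,y\}:\ x\not\perp y\mid S\cup\{z\}\}.$$
*Then $D$ is closed under taking descendants. If both $\{x,y\}$ and $D$ meet $C$, then $C$ can be replaced by the nonempty blocks $C\setminus D$ and $C\cap D$, in this order. This is the case whenever $xy$ is a live edge.*

Such a *split* costs at most $|C|$ tests.

### 3.2 Finding families

**Step 1.** Compute $M$ using (M2). Only edges of $\mathcal M(V)$ need to be tested.

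**Step 2.** In a copy of $M$, delete simplicial vertices of $C$ one at a time for as long as possible. Let $R\supseteq P$ be the remaining set. Test $x\perp y\mid R\setminus\{x,y\}$ for every live edge $xy$ inside $R$.

**Step 3.** For each block clique $K$ in turn, test $x\perp y\mid K\setminus\{x,y\}$ for every live edge $xy$ inside $K$.

**Lemma 3.** *If Step 2 finds no independence, then $R=P$ and $M$ is chordal. In that case, a block clique whose tests in Step 3 all return dependence equals $\mathrm{Fa}_z$ for some $z\in C$.*

### 3.3 Aligning the cliques with the causal order

Overlapping cliques could be interleaved in the causal order, which would prevent us from counting their edges separately. The next step rules this out.

**Step 4.** For all distinct block cliques $K,K'$, all $u\in K\cap K'$, and all $x\in K\setminus K'$ and $y\in K'\setminus K$ that are non-adjacent in $M$, test $x\perp y\mid (K\cap K')\setminus\{u\}$.

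For $x\in C$, let $\Gamma_x$ be the set of neighbors of $x$ in $M$ that precede $x$. Then $\mathrm{Pa}_x\subseteq\Gamma_x$, and the number of live edges is $\sum_{x\in C}|\Gamma_x|$.

**Lemma 4.** *An independence found in Step 4 yields a split after $\mathcal O(p)$ further tests. If Steps 2–4 find no independence, then $\Gamma_x$ is a clique for every $x\in C$.*

The *candidates* of a block clique $K$ are the set $K\cap P$ and the sets $K\cap K'$ for block cliques $K'\ne K$.

**Lemma 5 (Chains).** *If Steps 2–4 find no independence, then $C$ can be partitioned into sets, called chains, with the following property. For each chain $B=\{x_1\prec\dots\prec x_b\}$ there are a block clique $K$ and a candidate $A$ of $K$ such that $B=K\setminus A$ and*
$$\Gamma_{x_i}=A\cup\{x_1,\dots,x_{i-1}\}\qquad(1\le i\le b).$$

### 3.4 Searching within the budget

A *$q$-cover* of a set $B$ is a collection $\mathcal U$ of subsets of $B$ with the following property. Whenever $I,J\subseteq B$ are disjoint and $\binom{|I|+|J|}{|I|}\le q$, some $U\in\mathcal U$ contains $I$ and avoids $J$. This is a variant of the universal sets of Naor et al. (1995), and the usual probabilistic construction applies.

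**Lemma 6.** *Every set of size $b\ge1$ has a $q$-cover with at most $\lceil 2b(b+1)q\rceil$ members.*

Fix such a cover $\mathcal U(B)$ for each set $B$ that arises. A clique may have many candidates, so we cap their number. Let $L=d^2(d+1)$. A candidate $A$ of $K$ is *admitted* if it was admitted for $K$ earlier in the run, or if fewer than $L$ sets of size $|A|$ have so far been admitted for $K$.

**Step 5.** For each block clique $K$, each admitted candidate $A$, each $U\in\mathcal U(K\setminus A)$ and each live edge $xy$ inside $K$, test $x\perp y\mid(A\cup U)\setminus\{x,y\}$.

**Lemma 7.** *Suppose Steps 2–5 find no independence. If the candidate $A$ associated with a chain $B$ is admitted, then*
$$\sum_{x\in B}|\mathrm{Pa}_x|\ \ge\ \Pi(d,q)\sum_{x\in B}|\Gamma_x|.$$

### 3.5 Algorithm

> **Algorithm 1.** Input: $V$, $d$, $q$. Answers are stored, so no test is repeated.
>
> 1. Compute $\mathcal M(V)$ using (M2), and start with the single block $V$.
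> 2. While some block is not final, examine it. If Steps 2–5 find an independence, split the block using Lemma 2 or Lemma 4. Otherwise declare it final.
> 3. For each vertex $x$, consider Step 2 of the examination of its final block. Let the parents of $x$ in $\hat{\mathcal G}$ be the neighbors that remained when $x$ was deleted.
> 4. Return $\hat{\mathcal G}=(V,\hat E)$.

**Theorem 8 (Accuracy).** *The graph $\hat{\mathcal G}$ is a DAG of in-degree at most $d$, the distribution is Markov to it, and its skeleton contains that of $\mathcal G$. Moreover,*
$$|\hat E|\le\Big(\frac1{\Pi(d,q)}+\frac1d\Big)|E|.$$
*In particular, $\mathrm{F1}\ge\Phi(d,q)-1/d$.*

## 4. Complexity Analysis

### 4.1 Upper bound

**Proposition 9.** *Algorithm 1 performs $\mathcal O(p^2d^3+pd^8q)$ CI tests.*

### 4.2 A sparse DAG that looks complete

Let $n=d+1$ and $[i]=\{1,\dots,i\}$. For $i\in[n]$, define
$$k_i=\#\Big\{k\in\{0,\dots,i-2\}:\ \binom{n-i+k}{k}\le q\Big\}.$$
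The sequence $k_i$ is non-decreasing, with $k_n=n-1$ and $\sum_ik_i=N(d,q)$. The values of $k$ that are counted are $0,\dots,k_i-1$. Hence
$$k_i=i-1\qquad\text{or}\qquad\binom{n-i+k_i}{k_i}>q.\tag{2}$$

Giving vertex $i$ about $k_i$ parents makes its parent set hard to guess. This is not sufficient, because an early vertex with few neighbors could still be cut off by a conditioning set that contains late vertices. We need every prefix $[m]$ to have a moral graph that is hard to disconnect. The construction achieves this with $\mathcal O(n)$ additional edges.

The DAG $\mathcal H$ on $[n]$ has two kinds of edges.

*Basic edges.* Each $i\ge2$ has the parent $i-1$. It also has as parents the first $k_i$ elements of $[i-2]$ if $i$ is even, and the last $k_i$ elements of $[i-2]$ if $i$ is odd. If there are fewer than $k_i$ elements, all are taken.

*Refresh edges.* If $k_i=i-1$ for all $i$, there are none. Otherwise let $i_0$ be the first index with $k_{i_0}<i_0-1$, and let $\kappa=k_{i_0}\ge1$. For each $t\ge1$ with $2^t\kappa<n-1$, let $r_t$ be the first index with $k_{r_t}>2^t\kappa$.

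- The vertex $r_1$ receives all earlier vertices as parents.
- For $t\ge2$, the vertex $r_t$ receives as parents all earlier $x$ with $x\le2^{t+1}\kappa$ or $x\ge r_1$.

**Lemma 10.** *$\mathcal H$ has at most $N(d,q)+10n$ edges. For all $u\le m\le n$, the vertex $u$ has at least $\min\{u-1,k_m\}$ earlier neighbors in the moral graph of the subgraph of $\mathcal H$ induced on $[m]$.*

**Proposition 11.** *If the vertices of $\mathcal H$ are relabeled uniformly at random, then any fixed CI test returns independence with probability at most $\binom n2/q$.*

### 4.3 Lower bound

Following Mokhtarian et al. (2021), we divide the variables into clusters of size $d+1$. Where they use complete DAGs, we place independently relabeled copies of $\mathcal H$.

**Theorem 12 (Lower bound).** *Let $q,T\ge1$ and $\delta=\sqrt{(d+1)^3T/(pq)}$. There is a distribution over DAGs with $p$ vertices and maximum in-degree $d$, all with the same Markov boundaries, on which every randomized algorithm with at most $T$ tests has*
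$$\mathbb E[\mathrm{F1}]\le\Phi(d,q)+\frac{40}d+8\delta.$$
*If the output always contains the true skeleton, for every DAG of in-degree at most $d$, then also*
$$\mathbb E\,\frac{|\hat E|}{|E|}\ge\frac{1-2\delta}{\Pi(d,q)+20/d}.$$

Their single-edge example shows that a quadratic term is needed for approximate recovery as well.

**Remark 13.** *$F^*(p,d,T)\le(T+2)/\binom p2$.*

### 4.4 The trade-off

**Theorem 14 (Optimal accuracy).** *There are absolute constants $c_0,c_1$ such that, for all $2\le d<p$ and $T\ge c_0p^2d^3$,*
$$\big|F^*(p,d,T)-\Phi(d,T/p)\big|\le c_1\frac{\log d}{d}.$$

**Corollary 15.** *Fix $\phi\in(0,1)$, and define $c\in(0,1)$ by $\pi(c)=\phi/(2-\phi)$. As $d\to\infty$, uniformly in $p>d$, the number of tests needed to guarantee an expected F1 score of $\phi$ is*
$$\Omega\big(p^2+p\,2^{(c-o(1))d}\big)\qquad\text{and}\qquad\mathcal O\big(p^2d^3+p\,2^{(c+o(1))d}\big).$$

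**Corollary 16.** *Fix $\beta,\gamma>0$, let $T=p^\gamma$, and let $p\to\infty$.*

1. *If $d/\log p\to\infty$, then $F^*(p,d,T)\to0$.*
2. *If $d\ge p^\beta$, then every algorithm that makes at most $T$ tests and never misses an edge returns $\Omega(d)\,|E|$ edges in expectation on some DAG.*

The moral graph has at most $\frac{d+1}2|E|$ edges. In the second regime, therefore, no polynomial number of further tests improves on the worst-case ratio of the Markov boundaries by more than a constant factor. Table 2 compares the bounds.

| Goal | Sufficient | Necessary |
|---|---|---|
| Exact recovery (Mokhtarian et al., 2021) | $\mathcal O(p^2+pd^22^d)$ | $\Omega(p^2+pd2^d)$ |
| F1 score $\phi$ (this paper) | $\mathcal O(p^2d^3+p2^{(c+o(1))d})$ | $\Omega(p^2+p2^{(c-o(1))d})$ |

*Table 2: Worst-case numbers of CI tests, where $\pi(c)=\phi/(2-\phi)$.*

## 5. Conclusion

The exponential dependence on the in-degree persists at every fixed level of accuracy. Lowering the target lowers the exponent, and Equation (1) says by exactly how much. The optimal F1 score can be reached without missing any edge.

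We have not optimized the polynomial factors in $d$. As a result, Theorem 14 does not cover budgets between $p^2$ and $p^2d^3$, and we do not improve the bounds for exact recovery. Our guarantees are for the oracle model. Steps 1 and 2 use large conditioning sets, and their finite-sample behavior remains to be studied.

## Appendix A. Proofs

### A.1 Proofs of Section 2

**Proof of Lemma 1.** (1) If $\binom rk>q$, then $\binom{r+1}k$ and $\binom{r+1}{k+1}$ exceed $q$. So $g\ge1$ large entries in one row give at least $g+1$ in the next row, which is only one entry longer.

(2) By (1), the ratio $\sigma_r/(r+1)$ equals $1$ up to some row and is non-increasing afterwards. The value $\Pi(d,q)$ is the average of the first $d$ ratios with weights $r+1$.

(3) Exactly $2d-1$ entries in the first $d$ rows equal $1$. These rows also split into $2d-1$ lines on which $r-2k$ is constant. Since $\binom{r+2}{k+1}\ge2\binom rk$, each line has at most one entry in $(q,2q]$. Finally, $(2d-1)/\binom{d+1}2\le4/d$.

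(4) Choose a position $(r,k)$ uniformly from the first $d$ rows. Then $(r/d,k/r)$ converges in distribution to an independent pair $(\rho,t)$ in $[0,1]^2$, where $\Pr[\rho\le x]=x^2$ and $t$ is uniform. Also $\log_2\binom rk=r\,h(k/r)+\mathcal O(\log d)$. The variable $\rho h(t)$ has no atoms, so $\Pi(d,q)\to\Pr[\rho h(t)\le c]=\pi(c)$. By Equation (1), $\pi$ is continuous and strictly increasing on $[0,1]$, with $\pi(0)=0$ and $\pi(1)=1$. ∎

### A.2 Proofs of Section 3

We first record two standard observations about undirected graphs.

**(G1)** *Let $R$ remain after deleting simplicial vertices one at a time. If two vertices of $R$ are joined by a path with interior outside $R$, then they are adjacent.*

Otherwise take a shortest such path. The first of its interior vertices to be deleted had two non-adjacent remaining neighbors, which is impossible.

**(G2)** *In a chordal graph, let $Q$ be a nonempty connected set, and let $A$ be a disjoint clique each of whose vertices has a neighbor in $Q$. Then some vertex of $Q$ is adjacent to all of $A$.*

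This is clear if $|Q|=1$. Otherwise, since $A$ is a clique, some $x\in Q$ is simplicial in the subgraph induced on $Q\cup A$. A neighbor of $x$ in $Q$ is adjacent to all other neighbors of $x$ in this subgraph. So $Q\setminus\{x\}$ satisfies the hypotheses, and induction applies.

**Proof of Lemma 2.** Let $z\in D$ and $W_0=\mathrm{An}(S\cup\{x,y\})$. If $z\in W_0$, adding $z$ to $S$ would leave the relevant moral graph unchanged and preserve the separation. Hence $z\notin W_0$.

A proper descendant $z'$ of $z$ therefore lies outside $W_1=\mathrm{An}(S\cup\{x,y,z\})$. Since $z\in D$, the graph $\mathcal M(W_1)$ has a path from $x$ to $y$ that avoids $S$. This path avoids $z'$, and it is present in the moral graph of $\mathrm{An}(S\cup\{x,y,z'\})\supseteq W_1$. Thus $z'\in D$.

It follows that $P\cup(C\setminus D)$ is ancestral. Under the stated hypothesis both new blocks are nonempty, because $x,y\notin D$.

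Finally, let $xy$ be live. As $x\perp y\mid S$, the two vertices are not adjacent in $\mathcal G$. So they have a common child $z\in W$, and $z\notin S$. Conditioning on $z$ makes them dependent, so $z\in D$. Since $z$ has a parent in $C$ and $P$ is ancestral, $z\in C$. ∎

**Proof of Lemma 3.** Let $X\subseteq W$ meet $C$, and let $z\in C$ be its last vertex. Define $X_z\subseteq X$ as follows.

- If $\mathrm{Pa}_z\subseteq X$, let $X_z=\mathrm{Fa}_z$.
- Otherwise, the parents of $z$ outside $X$ are pairwise adjacent, so they lie in one component $Q$ of $M-X$. Let $X_z$ be the set of vertices of $X$ with a neighbor in $Q$.

In both cases $\mathrm{Fa}_z\cap X\subseteq X_z$. We claim that
$$z\perp y\mid X\setminus\{y,z\}\qquad\text{for all }y\in X\setminus X_z.\tag{3}$$
The vertex $z$ has no child in $\mathrm{An}(X)$, so its neighbors in $\mathcal M(\mathrm{An}(X))\subseteq M$ are its parents. Consider a path in this moral graph from $z$ to some $y\in X$, with interior outside $X$. Either it is a single edge and $y\in\mathrm{Pa}_z$, or its interior lies in $Q$. In both cases $y\in X_z$, which proves (3).

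Suppose $R\ne P$, and take $X=R$. Then $X_z$ is a clique, by (G1) in the second case. Since $z$ is not simplicial in the remaining graph, it has a neighbor $y\in R\setminus X_z$. By (3), Step 2 finds an independence. Hence, if it finds none, then $R=P$, and $M$ is chordal because $P$ is a clique.

Now let $M$ be chordal, and take $X=K$ for a block clique $K$. If all its tests return dependence, then (3) gives $X_z=K$. In the second case, (G2) would give a vertex of $Q$ adjacent to all of $K$, contradicting maximality. So the first case holds and $K=\mathrm{Fa}_z$. ∎

**Proof of Lemma 4.** Suppose Step 4 finds $x\perp y\mid(K\cap K')\setminus\{u\}$. By Lemma 3, $K=\mathrm{Fa}_z$ and $K'=\mathrm{Fa}_{z'}$ for distinct $z,z'\in C$. Put $S^*=(K\cup K')\setminus\{x,y,u\}$.

Both $z$ and $z'$ lie in $\mathrm{An}(S^*\cup\{x,y\})$. This is immediate unless one of them is $u$, and in that case it is a parent of the other. So $x-u-y$ is a path in the corresponding moral graph, and $x\not\perp y\mid S^*$.

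Add the missing vertices of $S^*$ to the conditioning set one at a time. We reach a set $S$ and a vertex $v\in K\cup K'$ with $x\perp y\mid S$ and $x\not\perp y\mid S\cup\{v\}$. The set $D$ of Lemma 2 contains $v$. It therefore contains $z$ or $z'$, and so meets $C$. The pair $\{x,y\}$ meets $C$ because $P$ is a clique of $M$. Lemma 2 now gives a split.

For the second assertion, suppose some $\Gamma_u$ is not a clique, and take the last such $u\in C$. Let $x_0,y_0\in\Gamma_u$ be non-adjacent. Let $M'$ be the subgraph of $M$ induced on $u$ and its predecessors, and let $A$ be a minimal set separating $x_0$ from $y_0$ in $M'$.

The set $A$ is a clique and contains $u$. By minimality, each of its vertices has a neighbor in the component of $x_0$ and in the component of $y_0$ in $M'-A$. By (G2), these two components contain vertices $x$ and $y$, respectively, that are adjacent to all of $A$.

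The set $A$ also separates $x$ from $y$ in $M$. Otherwise a shortest path between them in $M-A$ would leave $M'$. Its latest vertex would come after $u$ and have two non-adjacent earlier neighbors, contrary to the choice of $u$.

Extend $A\cup\{x\}$ and $A\cup\{y\}$ to maximal cliques $K$ and $K'$. They contain $u$, so they are block cliques, and the separation gives $K\cap K'=A$. The predecessors of $u$ form an ancestral set, and $A\setminus\{u\}$ separates $x$ from $y$ in the subgraph of $M$ induced on it. By (M1), $x\perp y\mid A\setminus\{u\}$. This is one of the tests of Step 4, a contradiction. ∎

**Proof of Lemma 5.** Let $x\in C$. If the clique $\Gamma_x\cup\{x\}$ is not maximal, let $x^+$ be the earliest vertex adjacent to all of it. Then $x^+\succ x$, since every earlier neighbor of $x$ is in $\Gamma_x$. In particular $x^+\in C$.

The clique $\Gamma_{x^+}$ contains $\Gamma_x\cup\{x\}$, and any further element would contradict the choice of $x^+$. Thus $\Gamma_{x^+}=\Gamma_x\cup\{x\}$. The map $x\mapsto x^+$ is injective, because $x$ is the last element of $\Gamma_{x^+}$. Its maximal sequences $x,x^+,x^{++},\dots$ therefore partition $C$, and these are the chains.

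For a chain $B=\{x_1\prec\dots\prec x_b\}$, put $A=\Gamma_{x_1}$ and $K=A\cup B$. The formula for $\Gamma_{x_i}$ follows by induction. The clique $K$ is maximal because $x_b^+$ is undefined.

It remains to show that $A$ is a candidate. If $A\subseteq P$, then $A=K\cap P$. Otherwise the last vertex $u$ of $A$ lies in another chain $B'$, with clique $K'=A'\cup B'$. Then $A\subseteq\Gamma_u\cup\{u\}\subseteq K'$. The vertices of $B$ are not in $B'$. They are not in $A'$ either, since they follow $u$ and $A'$ precedes $u$. Hence $K\cap K'=A$. ∎

**Proof of Lemma 6.** Choose $t$ uniformly in $[0,1]$, and include each element in $U$ independently with probability $t$. If $|I|=k$, $|J|=j$ and $\binom{j+k}k\le q$, then $U$ contains $I$ and avoids $J$ with probability
$$\int_0^1t^k(1-t)^j\,dt=\frac1{(j+k+1)\binom{j+k}k}\ge\frac1{(b+1)q}.$$
There are at most $3^b$ pairs $(I,J)$. So $\lceil2b(b+1)q\rceil$ independent samples fail to form a cover with probability at most $3^be^{-2b}<1$. ∎

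**Proof of Lemma 7.** Let $B=\{x_1\prec\dots\prec x_b\}$ and $a=|A|$. By Lemma 3, $a+b\le d+1$. Call $x_i$ *deficient* if $\mathrm{Pa}_{x_i}\ne\Gamma_{x_i}$. We may assume that some vertex is deficient, since otherwise the two sums are equal.

Let $x_i$ be deficient, with $k$ parents in $B$. We claim that
$$\binom{b-i+k}{k}>q.\tag{4}$$
If not, some $U\in\mathcal U(B)$ contains these parents and avoids $x_{i+1},\dots,x_b$. Take $y\in\Gamma_{x_i}\setminus\mathrm{Pa}_{x_i}$. By (M3), $x_i\perp y\mid(A\cup U)\setminus\{x_i,y\}$, and Step 5 would have found this.

*Edges inside $B$.* The vertex $x_i$ has at least
$$\#\Big\{k\in\{0,\dots,i-2\}:\binom{b-i+k}k\le q\Big\}$$
parents in $B$. For a deficient vertex this follows from (4), since the binomial coefficient is non-decreasing in $k$. Any other vertex has $i-1$ parents in $B$. Summing over $i$ gives at least $\sigma_0+\dots+\sigma_{b-2}$ edges.

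*Edges from $A$ to $B$.* In (4) we have $k\le i-1$, so a deficient $x_i$ satisfies $\binom{b-1}{i-1}>q$. Hence at least $\sigma_{b-1}$ vertices are not deficient, and each has all of $A$ as parents. Moreover, row $b-1$ has an entry larger than $q$. By Lemma 1(1), the number of these edges is at least
$$a\,\sigma_{b-1}\ge\sum_{r=b-1}^{a+b-2}\sigma_r.$$

Adding the two counts and using Lemma 1(2),
$$\sum_{x\in B}|\mathrm{Pa}_x|\ge N(a+b-1,q)\ge\Pi(d,q)\binom{a+b}2\ge\Pi(d,q)\sum_{x\in B}|\Gamma_x|.\qquad∎$$

**Proof of Theorem 8.** There are at most $p-1$ splits, so the algorithm terminates. Splitting one block does not change the prefix of another. The lemmas above therefore apply to every final block.

*Validity.* Order the vertices by blocks, and within a block by the reverse of the deletion order of Step 2. All edges of $\hat{\mathcal G}$ point forward in this order. By (G1), the parents of $x$ in $\hat{\mathcal G}$ separate $x$ in $M$ from its other predecessors. By (M1), $x$ is independent of these predecessors given those parents, so the distribution is Markov to $\hat{\mathcal G}$.

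Each family of $\hat{\mathcal G}$ lies in a block clique, and so has at most $d+1$ elements. The set $\hat E$ consists of the live edges of the final blocks. Every edge of $\mathcal G$ is live for the block containing its head.

*Size.* The chains of all final blocks partition $V$, and $|\hat E|=\sum_x|\Gamma_x|$. By Lemma 7, the chains with admitted candidates contribute at most $|E|/\Pi(d,q)$.

Consider a chain $B=K\setminus A$ of a final block $C$ whose candidate $A$ was not admitted. Then $L$ other subsets of $K$ of size $|A|$ were admitted for $K$, and each of them meets $B$. Write $K=\mathrm{Fa}_z$. Each of these subsets arose in the examination of a block containing $z$. The prefix of such a block is contained in the prefix of $C$, so it misses $B$. Each subset therefore has the form $K\cap K'$ for a family $K'\not\subseteq K$.

Thus $B$ meets at least $L$ distinct families of size at least two. The sizes of all such families sum to at most $2|E|$, and the chains are disjoint. So at most $2|E|/L$ chains are of this kind. They contribute at most $\binom{d+1}2\cdot2|E|/L=|E|/d$, which proves the bound on $|\hat E|$.

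If $E=\varnothing$, then $\hat E=\varnothing$ and $\mathrm{F1}=1$. Otherwise
$$\mathrm{F1}=\frac{2}{1+|\hat E|/|E|}\ge\frac2{1+1/\Pi(d,q)+1/d}\ge\Phi(d,q)-\frac1d.\qquad∎$$

### A.3 Proofs of Section 4

**Proof of Proposition 9.** Computing $\mathcal M(V)$ takes $\binom p2$ tests. There are fewer than $2p$ examinations and fewer than $p$ splits.

- Each split costs $\mathcal O(p)$ tests.
- Steps 1 and 2 cost $\mathcal O(pd^2)$ tests per examination.
- In Step 3, every clique that passes is one of the $p$ families. At most one clique fails, and it costs at most one test per live edge. This is again $\mathcal O(pd^2)$ per examination.
- A test of Step 4 is determined by two families and three of their vertices. The whole run has $\mathcal O(p^2d^3)$ distinct tests of this kind.
- In Step 5, each of the $p$ families has at most $(d+1)L=\mathcal O(d^4)$ admitted sets over the whole run. Each admitted set accounts for $\mathcal O(d^2q)\cdot\binom{d+1}2$ distinct tests. The total is $\mathcal O(pd^8q)$. ∎

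**Proof of Lemma 10.** *Number of edges.* There are at most $\sum_i(k_i+1)=N(d,q)+n$ basic edges. Suppose that $r_1$ is defined, since otherwise there are no refresh edges. The vertex $r_1$ receives fewer than $n$ edges. The edges $x\to r_t$ with $x\le2^{t+1}\kappa$ number at most $\sum_t2^{t+1}\kappa<4n$.

At most $(n-r_1)\log_2(n/\kappa)$ edges remain. Using $k_{r_1}>2\kappa$, and then (2) at $i_0$, we get
$$\Big(\frac{n-r_1+2\kappa}{2\kappa}\Big)^{2\kappa}\le\binom{n-r_1+2\kappa}{2\kappa}\le q<\binom n\kappa\le\Big(\frac{en}\kappa\Big)^{\kappa}.$$
Hence $n-r_1<2\sqrt{en\kappa}$. Since $x^{-1/2}\log_2x\le2/(e\ln2)$ for $x\ge1$, the remaining edges number at most $4n/(\sqrt e\ln2)<4n$. The total is at most $N(d,q)+10n$.

*Earlier neighbors.* If $u=m$ or $k_u=u-1$, the basic parents of $u$ suffice. So assume $i_0\le u<m$, which gives $k_u\ge\kappa$.

Suppose first that $k_m\le2k_u$. The vertex $u$ is adjacent to its own parents and to the other parents of $u+1\le m$. One of $u,u+1$ is even and the other is odd. These neighbors therefore include the first $k_u$ and the last $k_u$ elements of $[u-1]$, which are $\min\{u-1,2k_u\}$ vertices.

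Suppose now that $k_m>2k_u$. Choose $t\ge1$ with $2^t\kappa<k_m\le2^{t+1}\kappa$. Then $r_1\le r_t\le m$. Also $u<r_t$, because $k_u<k_m/2\le2^t\kappa$.

- If $u<r_1$, then all of $[u]$ are parents of $r_1$, so $u$ is adjacent to every earlier vertex.
- If $u\ge r_1$, then $t\ge2$, and $u$ is a parent of $r_t$. So are the first $\min\{u-1,2^{t+1}\kappa\}$ vertices, and $2^{t+1}\kappa\ge k_m$. ∎

**Proof of Proposition 11.** Suppose $x\perp y\mid S$ in $\mathcal H$, and let $m=\max(S\cup\{x,y\})$. Since $\mathcal H$ contains the path $1\to2\to\dots\to n$, we have $\mathrm{An}(S\cup\{x,y\})=[m]$. So deleting $S$ disconnects the moral graph on $[m]$.

Take a component that does not contain the least element of $[m]\setminus S$, and let $u$ be its least vertex. All earlier neighbors of $u$ lie in $S$, and $u$ has an earlier non-neighbor. By Lemma 10, $u$ has at least $k_m$ earlier neighbors, and hence $k_m\le u-2<m-1$. By (2), $\binom{n-m+k_m}{k_m}>q$.

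Let $I_{u,m}$ be the set of the first $k_m$ earlier neighbors of $u$ in the moral graph on $[m]$. We have shown that every independence implies
$$I_{u,m}\subseteq S\qquad\text{and}\qquad S\cap\{m+1,\dots,n\}=\varnothing\tag{5}$$
for some $2\le u\le m\le n$ with $|I_{u,m}|=k_m$ and $\binom{n-m+k_m}{k_m}>q$.

After random relabeling, the conditioning set of a fixed test is a uniformly random subset of $[n]$ of a fixed size. Event (5) prescribes its intersection with a set of $n-m+k_m$ elements to be one particular subset of size $k_m$. All subsets of that size are equally likely, so (5) has probability less than $1/q$. A union bound over at most $\binom n2$ pairs $(u,m)$ completes the proof. ∎

**Proof of Theorem 12.** Fix $\ell=\lfloor p/n\rfloor\ge p/(2n)$ disjoint clusters of size $n$, and leave the other vertices isolated. On each cluster place an independent, uniformly relabeled copy of $\mathcal H$. The last vertex of $\mathcal H$ has all the others as parents. So the maximum in-degree is $d$, and the moral graph is always the union of the complete graphs on the clusters.

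Let $\mathcal H$ have $\theta\binom n2$ edges. Then $|E|=\ell\theta\binom n2$, and Lemma 10 gives $\theta\le\Pi(d,q)+20/d$. Put $\eta=\binom n2/q$.

By fixing the random bits, we may assume that the algorithm is deterministic. Say that a test is *inside* a cluster if both tested vertices belong to it. The answer to such a test depends only on that cluster. All other tests return independence.

*A coupling.* For a cluster $i$, let $\mathcal R_i$ be the run of the algorithm on the DAG in which cluster $i$ is replaced by a complete DAG. This run is independent of the labeling of cluster $i$. Let $\tau=\sqrt{T/(\ell\eta)}$. Call cluster $i$ *bad* in either of two cases.

1. The true run makes more than $\tau$ tests inside it.
2. Among the first $\lfloor\tau\rfloor$ tests that $\mathcal R_i$ makes inside it, one is an independence in the true DAG.

At most $T/\tau$ clusters fall under the first case. By Proposition 11, the second case has probability at most $\tau\eta$. The expected number of bad clusters is therefore at most
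$$T/\tau+\ell\tau\eta=2\ell\sqrt{T\eta/\ell}\le2\ell\delta.\tag{6}$$

If cluster $i$ is not bad, the true run coincides with $\mathcal R_i$. Indeed, their first disagreement would be an independence inside cluster $i$. This would give the second case if it occurred among the first $\lfloor\tau\rfloor$ tests there, and the first case otherwise.

*The F1 score.* Let $\hat E_i$ be the set of output pairs inside cluster $i$, and define
$$Y_i=\frac{|\hat E_i\cap E|-\theta|\hat E_i|}{|\hat E|+|E|}.$$
Define $Y_i'$ by the same formula, with the output of $\mathcal R_i$ in place of $\hat E$ and with the true edge set $E$. Both numerators are at most $\theta\binom n2$ in absolute value, so $|Y_i|,|Y_i'|\le1/\ell$.

Given the labelings of the other clusters, the output of $\mathcal R_i$ is fixed, and each pair in cluster $i$ is an edge with probability $\theta$. Hence $\mathbb EY_i'=0$. Since $Y_i=Y_i'$ unless cluster $i$ is bad, (6) gives $\mathbb E\sum_iY_i\le4\delta$.

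Let $w=\sum_i|\hat E_i|$, so that $w\le|\hat E|$ and $w\le\ell\binom n2$. Then
$$\mathrm{F1}=\frac{2\theta w}{|\hat E|+|E|}+2\sum_iY_i\le\frac{2\theta w}{w+\theta\ell\binom n2}+2\sum_iY_i\le\frac{2\theta}{1+\theta}+2\sum_iY_i.$$
The function $2x/(1+x)$ is increasing and $2$-Lipschitz on $[0,\infty)$. Taking expectations proves the first bound.

*Full recall.* If the algorithm never misses an edge, then $\mathcal R_i$ outputs every pair in cluster $i$. So does the true run whenever cluster $i$ is not bad. By (6), $\mathbb E|\hat E|\ge(1-2\delta)\ell\binom n2$, which proves the second bound. ∎

**Proof of Remark 13.** Let $\mathcal G$ have one uniformly random edge, and fix a deterministic algorithm. Let $\hat E_0$ be its output on the empty DAG. With probability at most $T/\binom p2$, the edge is one of the pairs tested in that run. Otherwise the output is again $\hat E_0$. The expected score of $\hat E_0$ is
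$$\frac{|\hat E_0|}{\binom p2}\cdot\frac2{|\hat E_0|+1}\le\frac2{\binom p2}.\qquad∎$$

**Proof of Theorem 14.** By Lemma 1(3), multiplying $q$ by a fixed polynomial in $d$ changes $\Phi(d,q)$ by $\mathcal O(\log d/d)$.

For the upper estimate on $F^*$, apply Theorem 12 with $q=d^2(d+1)^3T/p$, so that $\delta=1/d$.

For the lower estimate, let Algorithm 1 use at most $c_2(p^2d^3+pd^8q)$ tests. Put $c_0=2c_2$ and $q=T/(2c_2pd^8)$. If $q\ge1$, the algorithm stays within the budget and Theorem 8 applies. If $q<1$, then $T/p<2c_2d^8$, so Lemma 1(3) gives $\Phi(d,T/p)=\mathcal O(\log d/d)$ and the estimate follows from $F^*\ge0$. ∎

**Proof of Corollary 15.** Fix a small $\varepsilon>0$. By Lemma 1(4), $\Phi(d,2^{(c+\varepsilon)d})$ tends to a limit above $\phi$. Theorem 8 and Proposition 9 then give the upper bound.

Likewise, $\Phi(d,q)$ tends to a limit below $\phi$ for $q=2^{(c-\varepsilon)d}$. With $T=p2^{(c-2\varepsilon)d}$ we have $\delta\to0$ in Theorem 12, so this many tests do not suffice for large $d$. Remark 13 supplies the term $\Omega(p^2)$. Since $\varepsilon$ was arbitrary, both bounds follow. ∎

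**Proof of Corollary 16.** Apply Theorem 12 with $q=p^{\gamma+3}$, so that $\delta\le p^{-1/2}$.

(1) Here $q=2^{o(d)}$, and Lemma 1(4) gives $\Pi(d,q)\to0$.

(2) Let $g=\lceil2(\gamma+3)/\beta\rceil$, so that $q\le d^{g/2}$. If $r>g\sqrt d$ and $g\le k\le r-g$, then $\binom rk\ge(r/g)^g>q$. Hence $N(d,q)\le2gd+(g\sqrt d+1)^2=\mathcal O(d)$. So $\mathcal H$ has $\mathcal O(d)$ edges and $\Pi(d,q)=\mathcal O(1/d)$. The second bound of Theorem 12 gives the claim. ∎
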